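\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ph}{\hat{p}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\one}{\mathbf{1}}

\title{Consistency of Sequential Kernel Herding:\\ A Short Backward Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential kernel herding is a particle filter whose particles are chosen by
Frank-Wolfe optimization in a reproducing kernel Hilbert space (RKHS).
Lacoste-Julien, Lindsten and Bach proved its consistency by bounding the final
error in terms of the quadrature errors made at each step. In this paper, we give
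a shorter proof of their bound, with the same constants. We center one test
function at the filter's own prediction and move it backward in time. A classical
telescoping sum then gives the error exactly, and the theorem is the
Cauchy-Schwarz inequality applied to each term. No normalization constant has to
be estimated, and there is no error recursion to solve.
\end{abstract}

\section{Introduction}

In this paper, we revisit how \emph{local} quadrature errors add up to the
\emph{global} error of a particle filter. The setting is a state-space model with
hidden states $x_t\in\cX_t$, transition densities $p(x_{t+1}|x_t)$, and
likelihoods $o_t(x_t):=p(y_t|x_t)$ for a fixed sequence of observations $y_t$. At
each step, a particle filter replaces its current predictive distribution by $N$
weighted points. Sequential kernel herding (SKH), due to \citet{LLB}, selects these
points by kernel herding \citep{Chen} or another Frank-Wolfe quadrature rule
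\citep{Bach}. Their main result \citep[Theorem~2]{LLB} shows that, at a fixed time
horizon, the filter inherits the accuracy of the quadrature rule.

The original proof, which is the only one we know of, follows the measures forward
in time. After bounding the growth of mean elements, it splits the error into a
quadrature term, a normalization term and a propagated term. It then estimates the
error in the normalization constant, derives and unrolls a recursive inequality
for a second, un-normalized sequence of measures, and converts the un-normalized
errors back into those reported by the algorithm.

\paragraph{Contributions.}
We replace the splitting, the normalization estimate, the recursion and the
conversion by a single identity, equation~\eqref{eq:identity} below. Working with
functions also reduces the growth bound to the triangle inequality in the RKHS.
The tools are standard in the Feynman-Kac literature, and the telescoping sum is
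that of \citet[Chapter~7]{DM}. Our observation is that, when the test function is
centered at its \emph{approximate} mean, the terms of this sum match those of the
SKH bound one for one. The whole proof is in Appendices~\ref{app:growth}
and~\ref{app:main}, and it relies on no cited result.

\section{Sequential kernel herding}

\subsection{Mean elements and integration in a RKHS}

Let $\cH_t$ be a RKHS of measurable functions on $\cX_t$ whose feature map
satisfies $\|\Phi(x)\|_{\cH_t}\le R$, so that $|h(x)|\le R\|h\|_{\cH_t}$ for all
$h\in\cH_t$. For a finite signed measure $\nu$, we write $\nu(h):=\int h\,d\nu$.
The \emph{mean element} $\mu(\nu)\in\cH_t$ is defined by
$\langle\mu(\nu),h\rangle=\nu(h)$ for all $h\in\cH_t$. By Cauchy-Schwarz,
\begin{equation}\label{eq:dual}
  \|\mu(\nu)\|_{\cH_t}=\sup_{\|h\|_{\cH_t}\le 1}|\nu(h)| .
\end{equation}

\subsection{The exact and approximate filters}

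Put $f_t(x',x):=o_t(x)\,p(x'|x)$ for $x\in\cX_t$ and $x'\in\cX_{t+1}$. Let
$F_t\nu$ be the measure with density $\int f_t(\cdot,x)\,d\nu(x)$ relative to the
base measure $dx'$ on $\cX_{t+1}$. The exact predictive distributions $p_t$ and
their approximations $\pt_t$ both start from the prior, $\pt_1=p_1$, and evolve by
\begin{equation}\label{eq:filters}
  p_{t+1}=\frac{F_tp_t}{W_t},\quad W_t:=p_t(o_t);
  \qquad\qquad
  \pt_{t+1}=\frac{F_t\ph_t}{\hat W_t},\quad \hat W_t:=\ph_t(o_t).
\end{equation}
Here $\ph_t$ is the $N$-point distribution that Frank-Wolfe quadrature returns on
input $\pt_t$. For our purposes it may be any probability distribution, provided
that $W_t,\hat W_t>0$ so that the filters are defined. The quadrature error and
the accumulated ratio of normalization constants are
\[
  \eh_t:=\|\mu(\ph_t)-\mu(\pt_t)\|_{\cH_t},
  \qquad
  \chi_t:=\prod_{k=1}^{t-1}\frac{\hat W_k}{W_k}.
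\]
Empty products equal $1$; in particular $\chi_1=1$.

\section{Convergence theory}

We use the regularity condition of \citet{LLB}. Let $\cF_t$ consist of the
functions $\alpha$ on $\cX_{t+1}$ with finite semi-norm
$\|\alpha\|_{\cF_t}:=\sup_{\|h\|_{\cH_{t+1}}\le1}|\int\alpha h\,dx'|$. We write
$f_t\in\cF_t\otimes\cH_t$ when the nuclear norm
\[
  \|f_t\|_{\cF_t\otimes\cH_t}
  :=\inf\Big\{\sum_i\|\alpha_i\|_{\cF_t}\|\beta_i\|_{\cH_t}\;:\;
    f_t(x',x)=\sum_i\alpha_i(x')\beta_i(x)\Big\}
\]
is finite, and we then set $\rho_t:=\|f_t\|_{\cF_t\otimes\cH_t}/W_t$. As in the
original proof, an infinite expansion is understood to be integrable term by term
against every $h\in\cH_{t+1}$, for each fixed $x$. This is automatic when the
series converges in $\cF_t$. Appendix~\ref{app:expansions} shows that this
convention loses nothing, and that the theorem is false if pointwise convergence
alone is required.

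Our proof uses the \emph{backward} operator, which sends a bounded measurable
function $g$ on $\cX_{t+1}$ to the function on $\cX_t$ given by
\[
  (Q_tg)(x):=\frac{1}{W_t}\int f_t(x',x)\,g(x')\,dx' .
\]

\begin{theorem}[Bounded growth of test functions]\label{thm:growth}
If $f_t\in\cF_t\otimes\cH_t$, then for every $h\in\cH_{t+1}$,
\begin{equation}\label{eq:growth}
  Q_th\in\cH_t
  \qquad\text{and}\qquad
  \|Q_th\|_{\cH_t}\le\rho_t\,\|h\|_{\cH_{t+1}} .
\end{equation}
\end{theorem}

\begin{theorem}[Consistency of SKH; \citealp{LLB}]\label{thm:main}
If $f_t\in\cF_t\otimes\cH_t$ and $o_t\in\cH_t$ for $t=1,\dots,T$, then
\[
  \|\mu(\ph_T)-\mu(p_T)\|_{\cH_T}
  \le \eh_T+
  \left(R\,\frac{\|o_{T-1}\|_{\cH_{T-1}}}{W_{T-1}}+\rho_{T-1}\right)
  \sum_{t=1}^{T-1}\chi_t\,\eh_t\prod_{k=t}^{T-2}\rho_k ,
\]
where the second term is absent for $T=1$.
\end{theorem}

Since $\hat W_k\le R\|o_k\|_{\cH_k}$, each $\chi_t$ is bounded independently of
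the particles. For fixed $T$, the error is therefore $O(\max_{t\le T}\eh_t)$.

The nuclear norm enters only through~\eqref{eq:growth}. Theorem~\ref{thm:main}
thus remains true if we assume only that $o_t\in\cH_t$ and that
$Q_t:\cH_{t+1}\to\cH_t$ is bounded, with $\rho_t$ its operator norm. This
condition is also easier to check. \citet[Appendix~E]{LLB} verify the nuclear
condition by a long Hermite expansion, for a scalar linear Gaussian model with
$y_t=0$ and a small observation coefficient. Appendix~\ref{app:gauss} verifies the
operator condition in a few lines, in any dimension and for any observations,
when the observation matrix is injective and the bandwidth is small enough.

The closest earlier argument is the expansion of the un-normalized particle error
into local sampling errors; see \citet[Chapter~7]{DM} and
\citet[Theorem~5.2]{DDS}. Centering the test function to pass to normalized
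measures is also classical; \citet[Section~2]{BDD} give the one-step formula. Over
several steps, one usually centers at the exact mean
\citep[Section~3.1]{BDD}. Here that choice would give the weights $\chi_t/\chi_T$,
whereas centering at the approximate mean gives the weights $\chi_t$ of
Theorem~\ref{thm:main}. In a different direction, \citet{DG} telescope the
nonlinear flow and obtain time-uniform bounds for arbitrary local errors. Those
bounds are in the total variation and Kolmogorov norms, and require minorization
conditions that are not assumed here.

\section{Conclusion}

The consistency bound for SKH is the term-by-term estimate of one exact formula,
in which each quadrature error is tested against a single backward function. The
formula does not involve the kernel, so it applies equally to other norms on test
functions. A bound that is uniform in time would need a finer estimate of the
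backward functions than a product of one-step norms (see Remark~\ref{rem:rho}).

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proof for Theorem~\ref{thm:growth}}\label{app:growth}

\begin{proof}
Take an expansion of $f_t$ with
$S:=\sum_i\|\alpha_i\|_{\cF_t}\|\beta_i\|_{\cH_t}<\infty$. Integrating it against
$h$ gives, pointwise on $\cX_t$,
\[
  W_t\,Q_th=\sum_i\Big(\int\alpha_ih\,dx'\Big)\beta_i .
\]
The $\cH_t$-norms of the terms sum to at most $S\|h\|_{\cH_{t+1}}$. The series
therefore converges in $\cH_t$, necessarily to its pointwise sum, and
$W_t\|Q_th\|_{\cH_t}\le S\|h\|_{\cH_{t+1}}$. Now take the infimum over expansions.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The case $T=1$ is the definition of $\eh_1$, so let $T\ge2$. Fix $h$ with
$\|h\|_{\cH_T}\le1$, and define
\[
  g_T:=h-\pt_T(h),\qquad\qquad g_t:=Q_tg_{t+1}\quad(1\le t<T).
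\]
These functions are bounded, because $h$ and the $o_t$ are. Integrating $g_{t+1}$
against the two recursions in~\eqref{eq:filters} gives
\[
  p_{t+1}(g_{t+1})=p_t(g_t),
  \qquad\qquad
  \chi_{t+1}\,\pt_{t+1}(g_{t+1})=\chi_t\,\ph_t(g_t).
\]
By the second relation the following sum telescopes, and by the first its initial
value $\chi_1\pt_1(g_1)=p_1(g_1)$ equals $p_T(g_T)$:
\begin{equation}\label{eq:identity}
  \sum_{t=1}^{T-1}\chi_t\,(\ph_t-\pt_t)(g_t)
  \;=\;\chi_T\,\pt_T(g_T)-p_T(g_T)
  \;=\;\pt_T(h)-p_T(h).
\end{equation}
The last equality holds because $\pt_T(g_T)=0$.

Next, $g_{T-1}=Q_{T-1}h-\pt_T(h)\,o_{T-1}/W_{T-1}$ and $|\pt_T(h)|\le R$. So
by~\eqref{eq:growth}, each $g_t$ with $t<T$ lies in $\cH_t$, with
\[
  \|g_t\|_{\cH_t}\le
  \left(\rho_{T-1}+R\,\frac{\|o_{T-1}\|_{\cH_{T-1}}}{W_{T-1}}\right)
  \prod_{k=t}^{T-2}\rho_k .
\]
Adding $(\ph_T-\pt_T)(h)$ to~\eqref{eq:identity} and applying~\eqref{eq:dual} to
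each term, we get
\[
  |\ph_T(h)-p_T(h)|\le\eh_T+\sum_{t=1}^{T-1}\chi_t\,\eh_t\,\|g_t\|_{\cH_t}.
\]
Insert the bound on $\|g_t\|_{\cH_t}$ and take the supremum over $h$.
\end{proof}

The remaining material is not needed for the proof.

\begin{remark}[Normalization constants]
The first equality in~\eqref{eq:identity} holds for any bounded $g_T$. For $g_T=1$
its value is $\chi_T-1$, the relative error in the estimate of $p(y_{1:(T-1)})$,
and $g_{T-1}=o_{T-1}/W_{T-1}$. We recover Remark~1 of \citet{LLB}:
\[
  |\chi_T-1|\le\frac{\|o_{T-1}\|_{\cH_{T-1}}}{W_{T-1}}
  \sum_{t=1}^{T-1}\chi_t\,\eh_t\prod_{k=t}^{T-2}\rho_k .
\]
\end{remark}

\begin{remark}[The case $\rho_t<1$]\label{rem:rho}
The same choice $g_T=1$ gives, for $t<T$,
\[
  1=p_t(g_t)\le R\|g_t\|_{\cH_t}
  \le R\,\frac{\|o_{T-1}\|_{\cH_{T-1}}}{W_{T-1}}\prod_{k=t}^{T-2}\rho_k .
\]
The coefficient of $\chi_t\eh_t$ in Theorem~\ref{thm:main} is thus never below
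$1$. In particular, $\sup_t\rho_t<1$ does not make the bound uniform in $T$: it
forces the prefactor to grow at least geometrically.
\end{remark}

\section{Special case: linear Gaussian models}\label{app:gauss}

Let $x_{t+1}|x_t\sim\cN(Ax_t,\tau^2I)$ on $\mathbb{R}^d$ and
$y_t|x_t\sim\cN(Bx_t,\upsilon^2I)$, with $\tau,\upsilon>0$ and $B$ injective. Let
$\cH_t=\cH$ have kernel $\exp(-\|x-x'\|^2/2\sigma^2)$. Put
$s^2:=\sigma^2+2\tau^2$ and $P:=B^\top B/\upsilon^2$. We show that, for every
$y_t$, we have $o_t\in\cH$ and $Q_t$ is bounded on $\cH$, provided that
\begin{equation}\label{eq:bandwidth}
  L:=I/\sigma^2-A^\top A/s^2\;\succ\;P/2 .
\end{equation}
This condition holds for all sufficiently small $\sigma$. For related invariance
results without a likelihood factor, see \citet{Philipp}.

For $\Lambda\succeq0$, let $\|\cdot\|_\Lambda$ be the RKHS norm for the kernel
$\exp(-\frac12(x-x')^\top\Lambda(x-x'))$, taken to be infinite outside the RKHS.
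We use three standard facts. If $\Lambda\succ0$, then a continuous $u\in L^2$ with
Fourier transform $\widehat u(\omega)=\int e^{-i\omega^\top x}u(x)\,dx$ satisfies
\citep[Theorem~10.12]{Wend}
\begin{equation}\label{eq:fourier}
  \|u\|_\Lambda^2=(2\pi)^{-3d/2}(\det\Lambda)^{1/2}
  \int|\widehat u(\omega)|^2\,e^{\omega^\top\Lambda^{-1}\omega/2}\,d\omega ,
\end{equation}
and every element of the RKHS is such a function. The rules for pull-backs and
products of kernels (\citealp{Aron}; \citealp[Chapter~5]{PR}) give
$\|u\circ A\|_{A^\top\Lambda A}\le\|u\|_\Lambda$ and
$\|uv\|_{\Lambda+\Lambda'}\le\|u\|_\Lambda\|v\|_{\Lambda'}$.

Since $|\widehat{o_t}(\omega)|^2$ is proportional to
$e^{-\omega^\top P^{-1}\omega}$, formula~\eqref{eq:fourier} shows that
$\|o_t\|_\Lambda<\infty$ whenever $\Lambda\succ P/2$. By~\eqref{eq:bandwidth},
this covers both $\Lambda=L$ and $\Lambda=I/\sigma^2$. For $h\in\cH$, we have
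$W_tQ_th=o_t\cdot(u\circ A)$, where $u$ is the convolution of $h$ with
$\cN(0,\tau^2I)$. As $|\widehat u|^2=|\widehat h|^2e^{-\tau^2\|\omega\|^2}$, the
three facts yield
\[
  W_t\|Q_th\|_{\cH}
  \le\|o_t\|_L\,\|u\circ A\|_{A^\top A/s^2}
  \le\|o_t\|_L\,\|u\|_{I/s^2}
  =\|o_t\|_L\,(\sigma/s)^{d/2}\,\|h\|_{\cH}.
\]

\section{Infinite expansions in the nuclear norm}\label{app:expansions}

\paragraph{The convention loses nothing.}
The original proof of Theorem~\ref{thm:main} uses the nuclear norm only through
the inequality
\begin{equation}\label{eq:forward}
  \|\mu(F_t\nu)\|_{\cH_{t+1}}\le W_t\rho_t\,\|\mu(\nu)\|_{\cH_t}
  \qquad\text{for all finite signed measures }\nu,
\end{equation}
which is Theorem~1 of \citet{LLB}. For bounded $o_t$ and any number $\rho_t\ge0$,
this is equivalent to~\eqref{eq:growth}. Indeed, $(F_t\nu)(h)=W_t\,\nu(Q_th)$,
so~\eqref{eq:growth} implies~\eqref{eq:forward} by~\eqref{eq:dual}. Conversely,
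under~\eqref{eq:forward} the map $\mu(\nu)\mapsto\nu(Q_th)$ is a well-defined
linear functional of norm at most $\rho_t\|h\|_{\cH_{t+1}}$ on a dense subspace of
$\cH_t$. Taking $\nu=\delta_x$ shows that its Riesz representer is $Q_th$, which
gives~\eqref{eq:growth}. Appendix~\ref{app:main} therefore applies under every
reading of the nuclear norm for which~\eqref{eq:forward} is true.

\paragraph{Pointwise convergence is not enough.}
Let $\cX_t=[0,2)$ with Lebesgue measure, and put $e_j:=\one_{[j,j+1)}$ for
$j=0,1$. Let $\cH_t$ have orthonormal basis $e_0,e_1$. Take a uniform prior,
$o_t=1$, and $p(x'|x)=\sum_je_j(x')e_j(x)$. The functions $u_{j,0}:=0$ and
$u_{j,n}:=e_j-n\one_{(j,j+1/n)}$, $n\ge1$, have zero $\cF_t$ semi-norm, and
$u_{j,n}\to e_j$ at every point. Hence
\[
  f_t(x',x)=\sum_{n\ge1}\sum_{j=0,1}(u_{j,n}-u_{j,n-1})(x')\,e_j(x)
\]
holds pointwise, and admitting this expansion would give $\rho_t=0$. Now run SKH
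with one particle of weight $1$. The particle stays in the unit interval where it
starts, so $\eh_2=\eh_3=0$. For $T=3$ the bound in Theorem~\ref{thm:main} would
be $0$, while the error is $\|e_j-\frac12(e_0+e_1)\|_{\cH_3}=1/\sqrt2$.

\end{document}
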